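# A short proof of a corrected mean squared error bound for density estimation by scaled Laplace transform inversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the $n^{-4/5}$ bound for the Mean Squared Error of the Elmagbri–Mnatsakanov density estimate at a fixed point $x>0$. The density is assumed only to be bounded and twice differentiable at $x$. One constant in the published bound is too small and has to be corrected; the others are improved. We also determine exactly for which points and scaling parameters the published inequality is valid, and prove it in all those cases.

*Keywords:* Laplace transform; Density estimation; Mean squared error; Exponential order statistics

## 1. Introduction

This note concerns the estimate $\hat f_{\alpha,b}$ of a density $f$ on $[0,\infty)$ that Elmagbri and Mnatsakanov [1] built from the Laplace inversion formula of Mnatsakanov, Sarkisian and Hakobyan [2]. The main result of [1], its Theorem 1, bounds the Mean Squared Error (MSE) of $\hat f_{\alpha,b}(x)$ when $\alpha\sim n^{2/5}$.

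The proof in [1], the only one we know, follows the pattern used for beta and gamma kernels by Chen [3,4]. It changes variables to $(0,1)$ and expands the composite function $f(-\log_b\tau)$. For the variance, it introduces a second beta kernel, applies the convergence result again, and evaluates a ratio of gamma functions.

Our aim is to remove these steps. On the original scale, the kernel is the density of an exponential order statistic, and hence of a sum of independent exponential variables. Its moments are elementary sums, so Taylor's formula can be applied to $f$ itself. The variance then takes one line: it is at most the maximum of the kernel times the mean of the estimate, divided by $n$.

The tools are classical. The representation of exponential order statistics is due to Sukhatme [5] and Rényi [6]. Writing the mean of an estimate as $Ef(Y)$, where $Y$ has the kernel as its density, is standard [3,4]. Bounds for the maximum of beta and Dirichlet kernels appear in Chen [7] and Bertin et al. [8]. Craig and Barreto-Souza [9] expand $f$ on the original scale for the related generalised exponential kernels, computing moments with polygamma functions. Our contribution is the application of these tools to $\hat f_{\alpha,b}$ and the constants that result.

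The theorem of [1] is false as printed for some $b$ and $x$, because of a slip in the chain rule. We prove it in general with one factor $\ln b$ replaced by $\ln^2 b$. We also prove it unchanged for every pair $(b,x)$ for which it is true.

Section 2 recalls the estimate and the published bound. Section 3 contains the theorem and its whole proof. Section 4 compares the two bounds and gives the counterexamples, and Section 5 concludes.

## 2. Preliminaries and notation

Let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R_+=[0,\infty)$. Fix $b>1$ and $x>0$. For a positive integer $\alpha$, put
$$c=\ln b,\qquad k=\lfloor\alpha b^{-x}\rfloor .$$
We take $\alpha$ so large that $2\le k<\alpha$. Constants in $O(\cdot)$ and $o(\cdot)$ may depend on $b$, $x$ and $f$.

In terms of the empirical scaled Laplace transform $\widehat{\mathscr L}_t=n^{-1}\sum_i b^{-tX_i}$, the estimate of [1] is
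$$\hat f_{\alpha,b}(x)=ck\binom{\alpha}{k}\sum_{m=0}^{\alpha-k}(-1)^m\binom{\alpha-k}{m}\widehat{\mathscr L}_{k+m}.$$
By the binomial theorem,
$$\hat f_{\alpha,b}(x)=\frac1n\sum_{i=1}^nK(X_i),\qquad K(u)=ck\binom{\alpha}{k}e^{-cku}(1-e^{-cu})^{\alpha-k},\quad u\ge0. \tag{1}$$

In [1] it is assumed that $1<b\le e$ and that
$$f\in C^2(\mathbb R_+),\qquad b^{u}f'(u),\ \ b^{2u}f'(u),\ \ b^{u}f''(u)\ \text{ are bounded on }\mathbb R_+. \tag{2}$$
Under (2), $f'$ is integrable, so $f$ is bounded. The bound asserted there for $\alpha\sim n^{2/5}$ is
$$\mathrm{MSE}\{\hat f_{\alpha,b}(x)\}\le n^{-4/5}\left[\left(\frac{2b^x|f'(x)|}{c}+\frac{b^{2x}|f'(x)|}{2c^2}+\frac{b^x|f''(x)|}{2c}\right)^2+V\right]+o(n^{-4/5}). \tag{3}$$
The term $V$ occurs in two forms,
$$V_1=\frac{c\,f(x)}{\sqrt{\pi(b^x-1)}}\qquad\text{and}\qquad V_2=\frac{c\,f(x)}{\sqrt\pi\,(b^x-1)}.$$
The proof in [1] arrives at $V_1$, in its formula (28). The statement has $V_2$, apparently a misprint. We treat both. Neither is defined at $x=0$.

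## 3. Mean squared error of $\hat f_{\alpha,b}$

**Theorem 1.** *Let $b>1$ and $x>0$, and let $f$ be bounded and twice differentiable at $x$. If $\alpha\sim n^{2/5}$ as $n\to\infty$, then*
$$\mathrm{MSE}\{\hat f_{\alpha,b}(x)\}\le n^{-4/5}\left[\left(\frac{2b^x|f'(x)|}{c}+\frac{(b^x-1)|f''(x)|}{2c^2}\right)^2+\frac{c\,f(x)}{\sqrt{2\pi(b^x-1)}}\right]+o(n^{-4/5}). \tag{4}$$

The proof uses two facts about the kernel, neither of which involves $f$.

**Lemma 2.** *Let $\alpha\to\infty$.*

*(i) $K$ is the density of a random variable $Y$ with*
$$0\le EY-x\le\frac{2b^x}{c\alpha}+O(\alpha^{-2}),\qquad E(Y-x)^2\sim\frac{b^x-1}{c^2\alpha},\qquad E(Y-x)^4=O(\alpha^{-2}).$$

*(ii) The maximum $M$ of $K$ satisfies $M\sim c\sqrt{\alpha/(2\pi(b^x-1))}$.*

**Proof of Lemma 2.** (i) Take $\alpha$ independent exponential lifetimes with rate $c$, and let $Y$ be the time at which the number of survivors drops from $k$ to $k-1$. One lifetime ends at that time and exactly $k-1$ of the others outlast it. So $Y$ has density
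$$\alpha\,ce^{-cu}\binom{\alpha-1}{k-1}e^{-c(k-1)u}(1-e^{-cu})^{\alpha-k}=K(u).$$
By lack of memory, the periods spent with $j=\alpha,\alpha-1,\dots,k$ survivors are independent and exponential with rates $cj$. Thus
$$Y=\sum_{j=k}^{\alpha}\frac{\xi_j}{cj},\qquad \xi_j\ \text{i.i.d. standard exponential}.$$
Comparing sums with integrals and using $\alpha b^{-x}-1<k\le\alpha b^{-x}$, we get
$$cx\le\ln\frac\alpha k\le c\,EY=\sum_{j=k}^\alpha\frac1j\le\ln\frac{\alpha}{k-1}\le cx+\frac{2b^x}{\alpha}+O(\alpha^{-2}),$$
$$\operatorname{var}Y=\sum_{j=k}^\alpha\frac1{c^2j^2}\sim\frac1{c^2}\Big(\frac1k-\frac1\alpha\Big)\sim\frac{b^x-1}{c^2\alpha}.$$
Also $E(Y-EY)^4\le9(\operatorname{var}Y)^2$, by independence and $E(\xi_j-1)^4=9$. Since $EY-x=O(1/\alpha)$, the claims about the moments centred at $x$ follow.

(ii) The maximum is attained where $e^{-cu}=k/\alpha$. By Stirling's formula,
$$M=ck\binom\alpha k\Big(\frac k\alpha\Big)^k\Big(1-\frac k\alpha\Big)^{\alpha-k}\sim c\sqrt{\frac{\alpha k}{2\pi(\alpha-k)}}, \tag{5}$$
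and $k/(\alpha-k)\to1/(b^x-1)$. □

**Proof of Theorem 1.** By (1), $E\hat f_{\alpha,b}(x)=\int Kf=Ef(Y)$. For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $u\ge0$,
$$\big|f(u)-f(x)-f'(x)(u-x)-\tfrac12f''(x)(u-x)^2\big|\le\varepsilon(u-x)^2+C_\varepsilon(u-x)^4 .$$
Near $x$ this is Taylor's formula, and away from $x$ it holds because $f$ is bounded. Put $u=Y$ and take expectations. As $\varepsilon$ is arbitrary, Lemma 2(i) gives
$$\mathrm{Bias}\{\hat f_{\alpha,b}(x)\}=f'(x)(EY-x)+\frac{(b^x-1)f''(x)}{2c^2\alpha}+o\Big(\frac1\alpha\Big). \tag{6}$$
In particular $\int Kf\to f(x)$, and therefore
$$\operatorname{var}\{\hat f_{\alpha,b}(x)\}\le\frac1n\int K^2f\le\frac Mn\int Kf=\frac Mn\big(f(x)+o(1)\big). \tag{7}$$
Add the square of (6) to (7), and insert the estimates of $EY-x$ and $M$ from Lemma 2. Since $\alpha^{-2}\sim\sqrt\alpha/n\sim n^{-4/5}$, this gives (4). □

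## 4. Comparison with the published bound

In (4), the second summand of the bias term in (3) has disappeared, and $V_1$ is divided by $\sqrt2$. Only the coefficient of $|f''(x)|$ can be larger than in (3). The next statement shows that this cannot be avoided.

**Corollary 3.** *Fix $1<b\le e$ and $x>0$, and let $\alpha\sim n^{2/5}$.*

*(i) If $b^x|f''(x)|/(2c)$ is replaced by $b^x|f''(x)|/(2c^2)$, then (3) with $V=V_1$ holds for all densities satisfying (2).*

*(ii) Without that change, (3) with $V=V_1$ holds for all densities satisfying (2) if and only if*
$$1-b^{-x}\le\ln b. \tag{8}$$

*(iii) Without that change, (3) with $V=V_2$ holds for all densities satisfying (2) if and only if (8) holds and $b^x\le5$.*

**Proof.** Condition (8) is equivalent to $(b^x-1)/c^2\le b^x/c$. So (i) and the sufficiency in (ii) follow by comparing (4) with (3) term by term.

To see that (8) is necessary in (ii) and (iii), take the density
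$$f(u)=A(u-x)^2e^{-3u},$$
where $A$ is the normalizing constant. It satisfies (2) because $b\le e$, and it has $f(x)=f'(x)=0$ and $f''(x)>0$. By (6), its squared bias is asymptotic to
$$n^{-4/5}\left(\frac{(b^x-1)f''(x)}{2c^2}\right)^2 .$$
The right side of (3), with either form of $V$, is asymptotic to $n^{-4/5}\big(b^xf''(x)/(2c)\big)^2$. Hence (3) forces (8).

The rest of (iii), which concerns only the form $V_2$, needs the exact variance. As in [1], note that $K^2$ is proportional to the kernel $\tilde K$ obtained from (1) by doubling both $\alpha$ and $k$. By (5), the maximum $\tilde M$ of $\tilde K$ satisfies $\tilde M\sim\sqrt2\,M$. Comparing maxima gives $K^2=(M^2/\tilde M)\tilde K$, so $\int K^2\sim M/\sqrt2$. Moreover, $|f(u)-f(x)|\le C|u-x|$ for some constant $C$, so Lemma 2 gives
$$\int K^2\,|f-f(x)|\le CM\,E|Y-x|=O(1).$$
Consequently
$$n\operatorname{var}\{\hat f_{\alpha,b}(x)\}=f(x)\int K^2+O(1)=\tfrac12V_1\sqrt\alpha+o(\sqrt\alpha). \tag{9}$$

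If $b^x\le5$, then $V_1/2\le V_2$, and (6), (8) and (9) give (3). If $b^x>5$, take a smooth compactly supported density equal to a positive constant near $x$. For it the bias term in (3) vanishes and $V_1/2>V_2$, so (9) contradicts (3). □

Condition (8) holds for every $x$ when $b=e$, and for every $b$ when $x\le1$. It fails, for example, at $x=2$ with $b=1.23$, a value used in the simulations of [1]. There the MSE for the density $A(u-x)^2e^{-3u}$ asymptotically exceeds the right side of (3) by a factor greater than $2.6$.

**Remark 1.** The discrepancy comes from formula (14) of [1]. In differentiating $q=f\circ\phi$ twice, with $\phi(\tau)=-\log_b\tau$, that formula multiplies $f''\circ\phi$ by $\phi''$ instead of $(\phi')^2$. The correct value is
$$q''(b^{-x})=b^{2x}\left(\frac{f''(x)}{c^2}+\frac{f'(x)}{c}\right).$$
With this value, the bracket in the bias term of (3) becomes
$$\frac{2b^x|f'(x)|}{c}+\frac{b^{2x}|f'(x)|}{2c}+\frac{b^{2x}|f''(x)|}{2c^2}.$$
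Theorem 1 implies this repaired bound too, with $V=V_1$. Formula (9) also shows that the asymptotic variance stated in [1] is too large by a factor of 2, which does no harm in an upper bound.

## 5. Conclusion

At a fixed $x>0$, the MSE of $\hat f_{\alpha,b}$ is controlled by the moments of a sum of independent exponential variables and by the maximum of a binomial probability. This gives (4) for every $b>1$ and every bounded density that is twice differentiable at $x$. The rate $n^{-4/5}$ announced in [1] is confirmed, and its constants hold as printed exactly in the ranges given in Corollary 3.
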